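# Existence and exact form of discrete-time mean field limits for Matérn and Gaussian kernel mean embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiedler, Herty and Trimpe showed that, under compactness assumptions, discrete-time multiagent control systems that are uniformly $L$-Lipschitz in a maximum mean discrepancy have an $L$-Lipschitz mean field limit along a subsequence. We replace their hypotheses by a necessary and sufficient condition, and we determine which limits occur under their Lipschitz condition for two standard families of kernels. For permutation equivariant systems on a convex body in $\mathbb R^d$ and a Matérn kernel of smoothness $\nu$, the limits are exactly the $L$-Lipschitz maps of the form $(\mu,u)\mapsto\Psi(\cdot,\mu,u)_\#\mu$ with $\Psi$ being $L^{1/\nu}$-Lipschitz in the state of the agent. For the Gaussian kernel the same holds with $\Psi$ affine and nonexpansive in the state. Without equivariance, every $L$-Lipschitz map is a limit if $\nu>1$ or the kernel is Gaussian.

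## I. Introduction

A multiagent system with many agents is usually studied through the distribution of the agents, and the mean field limit (MFL) describes how this distribution evolves as their number grows. In continuous time one obtains a transport equation of Vlasov type [1]. In discrete time one has to pass to the limit in transition functions $f_M:X^M\times U\to X^M$. Building on a compactness result for symmetric scalar functions [2, Lemma 1.2], Fiedler, Herty and Trimpe [3] proved that such a limit exists along a subsequence if the $f_M$ are uniformly Lipschitz in the maximum mean discrepancy (MMD) of a kernel. Their limit is an abstract Lipschitz map on probability measures. Their theorem does not say whether it transports mass along a regular law of motion, or which maps can arise.

The closest results on this question use other hypotheses. Lavenant and Savaré [4] consider maps $F$ on probability measures that do not split the atoms of empirical measures. If $F$ is continuous, then $F(\mu)=\Psi(\cdot,\mu)_\#\mu$ with $\Psi$ Borel [4, Theorem 1.3]. If $F$ is Lipschitz in a Wasserstein distance over a length space, then on $\{(x,\mu):x\in\operatorname{supp}\mu\}$ the map $\Psi$ can be taken jointly continuous and Lipschitz in $x$ [4, Theorem 1.4]. A related characterization is given in [5]. Lipschitz continuity in MMD does not imply the Wasserstein hypothesis, as we show in Section IV. For push-forwards by a *fixed* map, the problem is one about composition operators, and Ikeda, Ishikawa and Sawano [6] proved that only affine maps induce bounded composition operators for the Gaussian kernel. This does not settle the interacting case, where a change of $\mu$ can be offset by a change of $\Psi(\cdot,\mu)$.

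We improve the existence theorem of [3] in Section III. First, we give a necessary and sufficient condition for every subsequence to have a further subsequence with an MFL (Theorem III.1). It requires no Lipschitz bound, symmetry, or compactness of the state and input spaces, and its proof is of Arzelà–Ascoli type. Our main result, Theorem III.4, identifies all limits under the Lipschitz condition of [3] for permutation equivariant systems, the class to which [3] applies its theorem. It holds on convex bodies in any dimension. The law of motion is $L^{1/\nu}$-Lipschitz for the Matérn kernel of smoothness $\nu$, and affine for the Gaussian kernel. Theorem III.11 shows, for $\nu>1$ and for the Gaussian kernel, that nothing beyond the conclusion of [3] holds without equivariance. Section IV contains consequences for control systems.

## II. Preliminaries

*Measures.* Let $X$ be a metric space and $\mathcal P(X)$ its set of Borel probability measures. For $\vec x\in X^M$ put $\hat\mu[\vec x]=\frac1M\sum_i\delta_{x_i}$. We write $T_\#\mu$ for the image of $\mu$ under $T$, and $B(x,r)$ for open balls. The constant $C$ may change from line to line.

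*Kernel mean embeddings.* Let $k$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $(H_k,\|\cdot\|_k)$ and feature map $\Phi(x)=k(\cdot,x)$. For a finite signed measure $\sigma$ put $\Pi_k\sigma=\int\Phi\,d\sigma$ and $|\sigma|_k=\|\Pi_k\sigma\|_k$, so that
$$|\sigma|_k=\sup\Big\{\int g\,d\sigma:\|g\|_k\le1\Big\}.$$
We assume that $k$ is characteristic, meaning that the MMD $\gamma_k(\mu,\mu')=|\mu-\mu'|_k$ is a metric on $\mathcal P(X)$, and we always use this metric. It is separable. If $X$ is compact and $k$ continuous, it metrizes weak convergence. Independent sampling shows that every $\mu$ is within $(\sup k/M)^{1/2}$ of some $\hat\mu[\vec x]$ with $\vec x\in X^M$.

*Matérn and Gaussian kernels.* For these kernels we take $H_k$ over all of $\mathbb R^d$, which does not affect $\gamma_k$. The Matérn kernel of smoothness $\nu>0$ is
$$k(x,y)=\int e^{\mathrm i\langle\xi,x-y\rangle}(1+|\xi|^2)^{-s}d\xi,\qquad s=\nu+d/2 .$$
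In terms of Fourier transforms,
$$|\sigma|_k^2=\int|\hat\sigma|^2(1+|\xi|^2)^{-s}d\xi,\qquad \|g\|_k^2=(2\pi)^{-2d}\int|\hat g|^2(1+|\xi|^2)^{s}d\xi .$$
Replacing $1+|\xi|^2$ by $|\xi|^2$ defines the homogeneous norms $|\sigma|_*\ge|\sigma|_k$ and $\|g\|_*$. We use the same formulas for tempered distributions $\sigma$.

The Gaussian kernel is $k(x,y)=e^{-|x-y|^2/2}$. For every $c\in\mathbb R^d$, and in any orthonormal coordinates, the functions
$$k(y,c)\,(y-c)^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d,\tag{1}$$
form an orthonormal basis of $H_k$, cf. [7, Section 4.4]. Other length scales are covered by dilating $X$.

*Mean field limit of transition functions.* Let $(U,d_U)$ be a separable metric space, and give $Z=\mathcal P(X)\times U$ the metric $\rho=(\gamma_k^2+d_U^2)^{1/2}$. Consider maps $f_M:X^M\times U\to X^M$. For $w=(\vec x,u)$ write $[w]=(\hat\mu[\vec x],u)$ and $\hat f_M(w)=\hat\mu[f_M(w)]$. For $w_M\in X^M\times U$, the notation $w_M\to z$ means $[w_M]\to z$. Such a sequence exists for every $z\in Z$. Hence a sequence converging to $z$ along some of the indices can always be completed to all indices.

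We call $f:Z\to\mathcal P(X)$ the *MFL* of a subsequence of $(f_M)$ if, along that subsequence, $w_M\to z$ implies $\hat f_M(w_M)\to f(z)$. We call $f_M$ *equivariant* if permuting the entries of $\vec x$ permutes those of $f_M(\vec x,u)$ in the same way. The Lipschitz condition of [3] reads
$$\gamma_k\big(\hat f_M(w),\hat f_M(w')\big)\le L\,\rho([w],[w'])\quad\text{for all }M,w,w'.\tag{2}$$
It implies the permutation invariance of $\hat f_M$ that is also assumed there. The result to be improved is the following.

**Theorem II.1** ([3, Theorem 3.1]). *Let $\mathcal P(X)$ be compact, let $U$ be a compact subset of a Hilbert space, and assume (2). Then there is an $L$-Lipschitz $f:Z\to\mathcal P(X)$ such that $\sup_w\gamma_k(\hat f_M(w),f([w]))\to0$ along a subsequence.*

## III. Existence and Form of Mean Field Limits

### A. A necessary and sufficient condition

**Theorem III.1.** *For arbitrary maps $f_M:X^M\times U\to X^M$ the following are equivalent.*

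1. *Every subsequence of $(f_M)$ has a further subsequence with an MFL.*
2. *Whenever $w_M\to z$ and $w'_M\to z$, the sequence $(\hat f_M(w_M))$ is relatively compact and $\gamma_k(\hat f_M(w_M),\hat f_M(w'_M))\to0$.*

*Every MFL $f$ is continuous, and along its subsequence*
$$\sup_{[w]\in K}\gamma_k\big(\hat f_M(w),f([w])\big)\to0\quad\text{for each compact }K\subseteq Z.\tag{3}$$
*If (2) holds up to an additive error $\eta_M\to0$, then $f$ is $L$-Lipschitz.*

**Remark III.2.** Compactness of $\mathcal P(X)$ makes $H_k$ separable and, together with (2), gives condition 2. So Theorem II.1 is a special case. Corollary IV.2 shows that the extension is strict. The proof is the classical compactness argument for continuous convergence.

*Proof.* Assume condition 2. For each $z$ and $\epsilon>0$ there are $\delta>0$ and $M_0$ such that
$$\gamma_k(\hat f_M(w),\hat f_M(w'))\le\epsilon\quad\text{if }M\ge M_0\text{ and }[w],[w']\in B(z,\delta),$$
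since otherwise we could build two sequences violating condition 2. Take a countable dense set of points $z^i\in Z$ and sequences $w^i_M\to z^i$. By a diagonal argument, a given subsequence has a further one along which every $\hat f_M(w_M^i)$ converges. Let $w_M\to z$. Comparison with some $z^i\in B(z,\delta)$ shows that $\hat f_M(w_M)$ is Cauchy along this subsequence. By condition 2 it converges, and the limit $f(z)$ depends only on $z$.

Conversely, under condition 1 every subsequence has a further one along which $\hat f_M(w_M)$ and $\hat f_M(w'_M)$ have a common limit. This gives condition 2.

Let $f$ be an MFL and $z_n\to z$. Choose indices $M_1<M_2<\dots$ of its subsequence and points $w_{M_n}$ such that both $\rho([w_{M_n}],z_n)$ and $\gamma_k(\hat f_{M_n}(w_{M_n}),f(z_n))$ are at most $1/n$. Then $w_{M_n}\to z$, hence $f(z_n)\to f(z)$. If (3) failed, a subsequence of violating points $w_M$ would converge to some $z\in K$. But then $\hat f_M(w_M)$ and $f([w_M])$ would both tend to $f(z)$. The last claim follows by passing to the limit in (2). ∎

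### B. Equivariant systems

From now on we work in the following setting.

**Assumption III.3.** $X\subset\mathbb R^d$ is compact and convex with nonempty interior $X^\circ$, the space $U$ is compact, $L>0$, and $k$ is a Matérn kernel or the Gaussian kernel.

Define the following set of maps, which is compact under uniform convergence:
$$\mathcal T=\begin{cases}\{T:X\to X\ \mid\ T\text{ is }L^{1/\nu}\text{-Lipschitz}\}&\text{(Matérn kernel)},\\ \{T:X\to X\ \mid\ T\text{ is affine and }1\text{-Lipschitz}\}&\text{(Gaussian kernel)}.\end{cases}$$

**Theorem III.4.** *Under Assumption III.3, every sequence of equivariant maps satisfying (2) has a subsequence with an MFL, and the convergence is uniform. A map $f:Z\to\mathcal P(X)$ arises in this way if and only if it is $L$-Lipschitz and there is a Borel map $\Psi:X\times\mathcal P(X)\times U\to X$ with*
$$f(\mu,u)=\Psi(\cdot,\mu,u)_\#\mu\quad\text{and}\quad\Psi(\cdot,\mu,u)\in\mathcal T\qquad\text{for all }\mu,u.\tag{4}$$

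**Remark III.5.** The identity system has $L=1$, so neither Lipschitz bound in $\mathcal T$ can be lowered by a constant factor. If another kernel $k'$ satisfies $a\gamma_k\le\gamma_{k'}\le b\gamma_k$ with $k$ Matérn, the proof gives (4) with the Lipschitz constant $(bL/a)^{1/\nu}$. This covers every kernel whose space is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm.

The proof is carried out for a fixed input. Given $F:\mathcal P(X)\to\mathcal P(X)$, a *transport* for $\mu$ is an $X$-valued Borel map $T$, defined at least on $\operatorname{supp}\mu$, with $T_\#\mu=F(\mu)$. Call $F$ *non-splitting* if every finitely supported measure has a transport. Until the end of Section III-D, $F$ is non-splitting and $L$-Lipschitz.

We borrow a device from [4]. Call $\mu$ *generic* if its support $S$ is a finite subset of $X^\circ$ and distinct subsets of $S$ have distinct masses. Such a $\mu$ has a unique transport $T_\mu:S\to X$, because $T_\mu^{-1}(y)$ is the only subset of mass $F(\mu)(\{y\})$. Generic measures are dense in $\mathcal P(X)$. For any finite $S'$ with $S\subseteq S'\subset X^\circ$, there are generic measures with support $S'$ that are arbitrarily close to $\mu$ in total variation. We call them *refinements* of $\mu$.

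**Lemma III.6.** *Let $\mu$ be generic with support $S$.*

1. *If $\mu_n\to\mu$ in total variation and $T_n$ is a transport for $\mu_n$, then $T_n\to T_\mu$ on $S$.*
2. *If $\sigma$ is a signed measure on $S$ of total mass zero and $g\in H_k$ is constant near each point of $T_\mu(S)$, then*
$$\int g\circ T_\mu\,d\sigma\le L\,\|g\|_k\,|\sigma|_k.\tag{5}$$
3. *If the transports of all generic measures are $\Lambda$-Lipschitz, then every measure has a $\Lambda$-Lipschitz transport $X\to X$.*

*Proof.* 1) We have $(T_n)_\#\mu-F(\mu_n)\to0$ in total variation. Hence every limit point of $T_n|_S$ is a transport for $\mu$ and equals $T_\mu$.

2) For small $t>0$, let $T_t$ be a transport for the probability measure $\mu+t\sigma$. By part 1, $g\circ T_t=g\circ T_\mu$ on $S$ once $t$ is small enough. Thus
$$t\int g\circ T_\mu\,d\sigma=\int g\,d\big(F(\mu+t\sigma)-F(\mu)\big)\le Lt\|g\|_k|\sigma|_k .$$

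3) Extend each generic transport by Kirszbraun's theorem and compose with the metric projection onto $X$. The claim follows from the density of generic measures, the Arzelà–Ascoli theorem, and the continuity of $(T,\mu)\mapsto T_\#\mu$. ∎

*Proof (of Theorem III.4).* Existence, uniform convergence and the Lipschitz bound for $f$ follow from Theorem III.1.

Fix $u$ and $\mu=\sum_{i=1}^ma_i\delta_{x_i}$, and approximate $\mu$ by empirical measures $\sum_ia_i^M\delta_{x_i}$. Equivariance under transpositions shows that agents with equal states have equal successors. The outputs therefore have the form $\sum_ia_i^M\delta_{y_i^M}$, and compactness of $X$ gives $f(\mu,u)=\sum_ia_i\delta_{y_i}$. So $f(\cdot,u)$ is non-splitting.

By Propositions III.7 and III.9 below, the compact set $\{(\mu,u,T)\in Z\times\mathcal T:T_\#\mu=f(\mu,u)\}$ has a nonempty section over every $(\mu,u)$. The Kuratowski–Ryll-Nardzewski theorem provides a Borel selection, which defines $\Psi$.

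Conversely, let $f$ be $L$-Lipschitz and of the form (4). The maps $f_M(\vec x,u)_i=\Psi(x_i,\hat\mu[\vec x],u)$ are equivariant and satisfy $\hat f_M(w)=f([w])$. Hence they satisfy (2) and have the MFL $f$. ∎

### C. Matérn kernels

**Proposition III.7.** *For the Matérn kernel, every $\mu\in\mathcal P(X)$ has an $L^{1/\nu}$-Lipschitz transport $X\to X$.*

We first obtain some Lipschitz bound by applying (5) at all scales. We then magnify a place where the stretching is almost maximal. The second step needs a pair $(g,\sigma)$ for which the duality inequality is almost an equality. Fix an integer $p\ge s$, and let $e_1$ be the first unit vector.

**Lemma III.8.** *For each $\beta\in(0,1)$ there are $g\in C_c^\infty(\mathbb R^d)$, $\delta\in(0,\frac14)$, and a finitely supported signed measure $\sigma$ of mass zero with the following properties. The function $g$ is constant on each ball $B(le_1,2\delta)$, $l\in\mathbb Z$. The support of $\sigma$ lies in $\bigcup_lB(le_1,\delta)$. Finally, $\int g\,d\sigma>\beta\|g\|_*|\sigma|_*$.*

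*Proof.* Let $\Delta$ be the difference operator with symbol $e^{-\mathrm i\xi_1}-1$. Since $p\ge s$,
$$|\Delta^p\tau|_*\le C|\tau|_k\quad\text{whenever }|\tau|_k<\infty.\tag{6}$$
Let $V$ consist of the real functions in $C_c^\infty(\mathbb R^d)$ that are constant near each point of $\mathbb Ze_1$. By (6), $\Delta^p\delta_0$ is a bounded functional on $(V,\|\cdot\|_*)$, and it is not zero. By the Riesz theorem on the Fourier side, it is represented on $V$ by a real tempered distribution $\tau$ whose norm $|\tau|_*$ equals the norm of the functional. This $\tau$ annihilates all test functions supported off $\mathbb Ze_1$, so it is supported in $\mathbb Ze_1$.

Choose $g\in V$ with $\langle\tau,g\rangle>\beta\|g\|_*|\tau|_*$, and choose $\delta$ for this $g$. It remains to approximate $\tau$ in $|\cdot|_*$ by measures $\sigma$ of the required kind.

Let $\chi:\mathbb R\to[0,1]$ be smooth, even, $2\pi$-periodic and zero near $2\pi\mathbb Z$. Define $\tau'$ by
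$$\hat\tau'=\chi(\xi_1)\,(e^{-\mathrm i\xi_1}-1)^{-p}\,\hat\tau .$$
By dominated convergence, $|\Delta^p\tau'-\tau|_*\to0$ as $\chi\to1$ almost everywhere. The multiplier is smooth and periodic, so $\tau'$ is a series of real multiples of lattice translates of $\tau$, absolutely convergent in $|\cdot|_k$. In particular, $\tau'$ is supported in $\mathbb Ze_1$. Cutting off at infinity, mollifying, and taking Riemann sums, we approximate $\tau'$ in $|\cdot|_k$ by finitely supported measures $\sigma'$ on $\bigcup_lB(le_1,\delta)$. By (6) we can take $\sigma=\Delta^p\sigma'$. ∎

*Proof (of Proposition III.7).* Let $\lambda$ be the supremum of the Lipschitz constants of the maps $T_\mu$ over all generic $\mu$. By Lemma III.6 it suffices to prove $\lambda^\nu\le L$.

**Step 1: $\lambda<\infty$.** Let $\mu$ be generic with support $S$, let $m=|S|$, and let $x\ne x'$ belong to $S$. For $n\ge2p$ put
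$$h=|x'-x|/n,\qquad x_j=x+\tfrac jn(x'-x),\quad 0\le j\le n.\tag{7}$$
Let $T$ be the transport of a refinement with support $S\cup\{x_0,\dots,x_n\}$. Write $y_j=T(x_j)$, $Y'=\{y_0,\dots,y_n\}$ and $Y=Y'\cup T(S)$. In this step, $C$ and $C_1$ depend only on $d$ and $\nu$.

The *$r$-clusters* of a finite set are the components of the graph that joins points at distance at most $r$. Let $J(r)$ be the number of $r$-clusters of $Y$ that meet $Y'$, and let $Y_r$ be the $r$-neighbourhood of $Y$. We claim that
$$J(r)-1\le CL^2h^{2\nu}r^{-2s}\operatorname{vol}(Y_r),\qquad 0<r\le1.\tag{8}$$

Label the clusters by $0$ or $1$ while running through $y_0,\dots,y_n$. The first cluster gets $0$. A cluster entered for the first time gets the label opposite to that of the cluster just left. Clusters that are never visited get $0$. The sequence $\phi_j$ of labels of the $y_j$ then has at least $J(r)-1$ jumps.

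Let $c_i=\sum_{l=0}^p(-1)^{p-l}\binom pl\phi_{i+l}$ for $0\le i\le n-p$. Every jump lies in a block of $2p$ consecutive indices. On this block $\phi$ is not a polynomial of degree less than $p$, because it is nonconstant and takes some value at least $p$ times. So some $c_i$ with $i$ in the block is a nonzero integer. It follows that
$$\sum_ic_i^2\ge\frac{J(r)-1}{4p+1}.$$

Put $\sigma=\sum_ic_i\sum_l(-1)^{p-l}\binom pl\delta_{x_{i+l}}$. Integrating out the frequencies orthogonal to $x'-x$ gives
$$|\sigma|_k^2\le|\sigma|_*^2=Ch^{2\nu}\int_{\mathbb R}\Big|\sum_jc_je^{\mathrm ij\theta}\Big|^2\frac{|e^{\mathrm i\theta}-1|^{2p}}{|\theta|^{2\nu+1}}\,d\theta\le Ch^{2\nu}\sum_jc_j^2 .$$
The last inequality is Parseval's identity together with the boundedness of the $2\pi$-periodization of the fraction, which holds because $2p\ge2\nu+1>1$.

Take the indicator of the $r/4$-neighbourhood of the points labelled $1$, and let $g$ be its mollification at radius $r/8$. Near each point of $Y$, the function $g$ equals the label of that point. It is supported in $Y_r$ and satisfies $|\partial^\alpha g|\le Cr^{-|\alpha|}$ for $|\alpha|\le p$. Interpolation between $L^2$ and $H^p$ gives $\|g\|_k^2\le Cr^{-2s}\operatorname{vol}(Y_r)$. Since $\int g\circ T\,d\sigma=\sum_ic_i^2$, inequality (5) proves (8).

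Let $J'(r)$ be the number of $r$-clusters of $Y'$, and let $\ell$ be the length of a minimum spanning tree of $Y'$. By Kruskal's algorithm, this tree has $J'(r)-1$ edges longer than $r$. Hence
$$|y_n-y_0|\le\ell=\int_0^\infty(J'(r)-1)\,dr.\tag{9}$$
We bound the integrand in three ranges.

*Large $r$.* Fix $r_1\in(0,1]$. For $r\le1$, the volume of $Y_r$ is bounded in terms of $X$. So (8) gives $J(r_1/(m+1))=1$ for all large $n$, whichever refinement was chosen. A simple path in $Y$ contains at most $m$ points outside $Y'$. Therefore $J'(r)=1$ for $r\ge r_1$.

*Intermediate $r$.* Adding one point merges at most $3^d$ clusters, by a volume comparison, so $J'(r)\le J(r)+3^dm$. Covering the tree by balls gives $\operatorname{vol}(Y_r)\le Cr^d(\ell/r+m+1)$. Thus
$$J'(r)-1\le C_1L^2(h/r)^{2\nu}(\ell/r+m+1)+3^dm .$$
We use this for $r_0\le r\le r_1$, where $r_0$ is defined by $C_1L^2(h/r_0)^{2\nu}=\nu$.

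*Small $r$.* For $r<r_0$ we use $J'(r)-1\le n$.

Since $\int_{r_0}^\infty\nu(r_0/r)^{2\nu}\,dr/r=\frac12$, formula (9) yields
$$\ell\le nr_0+\frac\ell2+\big(\nu(m+1)+3^dm\big)r_1 .$$
Here $nr_0=CL^{1/\nu}|x'-x|$. Let the refinement tend to $\mu$, apply Lemma III.6, and then let $r_1\to0$. We obtain $|T_\mu(x')-T_\mu(x)|\le CL^{1/\nu}|x'-x|$.

**Step 2: $\lambda^\nu\le L$.** Assume $\lambda>0$. Take $\beta,g,\delta,\sigma$ as in Lemma III.8, and $R\ge1$ such that $B(0,R)$ contains the supports of $g$ and $\sigma$. Fix $\epsilon\in(0,\frac1{16})$ with $16R\sqrt\epsilon<\delta$.

Choose a generic $\mu$, with support $S$, and $x,x'\in S$ with $|T_\mu(x')-T_\mu(x)|>(1-\epsilon)\lambda|x'-x|$. Refine $\mu$ by the points (7), so slightly that this inequality persists for the new transport $T$. Put $y_j=T(x_j)$ and $v=(y_n-y_0)/|y_n-y_0|$. The numbers
$$a_j=1-\frac{\langle v,y_{j+1}-y_j\rangle}{\lambda h},\qquad0\le j<n,$$
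are nonnegative and have sum less than $\epsilon n$.

Call $j$ *good* if $\langle v,y_i-y_j\rangle/(i-j)\ge(1-8\epsilon)\lambda h$ for all $i\ne j$. The indices $j$ for which this fails with some $i>j$ can be covered greedily by disjoint intervals on which the average of $a$ exceeds $8\epsilon$. So there are at most $n/8$ of them. The same holds for $i<j$, and hence at most $n/4$ indices are not good.

If $|b|\le1$ and $\langle v,b\rangle\ge1-8\epsilon$, then $|b-v|\le4\sqrt\epsilon$. Consequently, for good $j$ and all $i$,
$$|y_i-y_j|\ge\tfrac12|i-j|\lambda h,\qquad|y_i-y_j-(i-j)\lambda hv|\le4\sqrt\epsilon\,|i-j|\lambda h.\tag{10}$$
By the first inequality, at most $(8R+1)|S|$ good indices have $y_j$ within $2R\lambda h$ of $T(S)$. For large $n$ we can therefore fix a good $j\in[n/4,3n/4]$ with $\operatorname{dist}(y_j,T(S))>2R\lambda h$.

Let $A(z)=x_j+hOz$ and $A'(z)=y_j+\lambda hO'z$, where $O,O'$ are orthogonal matrices with $Oe_1=(x'-x)/|x'-x|$ and $O'e_1=v$. For large $n$, the set $A(B(0,R))$ lies in $X^\circ$ and the following hold by (10):

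- For each integer $|l|\le4R$, we have $A'^{-1}T(x_{j+l})\in B(le_1,\delta)$.
- The map $A'^{-1}T$ sends all other points of the support outside the closed ball of radius $2R$ about $0$.

Refine once more, adding the points of $A(\operatorname{supp}\sigma)$, so slightly that both properties persist for the new transport $\tilde T$. Let $z\in\operatorname{supp}\sigma\cap B(le_1,\delta)$. Since $A(le_1)=x_{j+l}$ and $\tilde T$ is $\lambda$-Lipschitz, the point $A'^{-1}\tilde TA(z)$ lies in $B(le_1,2\delta)$. Thus $g\circ A'^{-1}$ is constant near every image point of $\tilde T$, and $g(A'^{-1}\tilde TA(z))=g(z)$ on $\operatorname{supp}\sigma$.

Now (5) and scaling give, as $n\to\infty$,
$$\beta\|g\|_*|\sigma|_*<\int g\,d\sigma\le L\,\|g\circ A'^{-1}\|_k\,|A_\#\sigma|_k\le L\,(\lambda h)^{-\nu}\big(\|g\|_*+o(1)\big)\,h^\nu|\sigma|_* .$$
Hence $\beta\lambda^\nu\le L$ for every $\beta<1$. ∎

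### D. The Gaussian kernel

**Proposition III.9.** *For the Gaussian kernel, every $\mu\in\mathcal P(X)$ has an affine $1$-Lipschitz transport $X\to X$.*

The elements of $H_k$ are now analytic, so (5) gives no information. Instead we use test functions that cancel the motion of a fixed number of atoms exactly, at a cost that is polynomial in their degree.

**Lemma III.10.** *Fix a finite set $Y\subset\mathbb R^d$, a point $y_*\in Y$, a point $c\in\mathbb R^d$, an integer $m$, and a polynomial $P$ with $P(y_*)=1$. There are $C,D$ such that the following holds for every $n\ge1$ and all sufficiently small $\eta>0$, depending on $n$. If $W$ consists of at most $m$ points within distance $\eta$ of $Y$, then there is a polynomial $q$ of degree at most $D$, with coefficients bounded by $Cn^D$, such that*
$$g=k(\cdot,c)\,P^n\,q$$
*equals $1$ at the points of $W$ within distance $\eta$ of $y_*$, and $0$ at the other points of $W$.*

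*Proof.* Denote these two parts of $W$ by $W_1$ and $W_0$, and put $q_0(y)=\prod_{b\in W_0}|y-b|^2$. Consider the cube with centre $y_*$ and side $2\eta$. For small $\eta$ we have $P\ge\frac12$ and $P^n\ge\frac12$ on this cube, and $q_0$ is bounded below there independently of $n$ and $W$. So the derivatives of order at most $md$ of $\psi=1/(k(\cdot,c)P^nq_0)$ are bounded on the cube by $Cn^{md}$.

Let $q_1$ be the tensor product Newton interpolant of $\psi$ on the grid generated by the coordinates of the points of $W_1$. Its degree is at most $md$. Its Newton coefficients are divided differences of $\psi$, so they are bounded by $Cn^{md}$. Take $q=q_0q_1$. ∎

*Proof (of Proposition III.9).* **Step 1: generic transports are $1$-Lipschitz.** Let $\mu$ be generic with support $S$, and put $T=T_\mu$. Let $x_0,x_1\in S$ have distinct images $y_0,y_1$. Write $r=|x_1-x_0|$, $r'=|y_1-y_0|$ and $v=(x_1-x_0)/r$. Fix $N\ge2$ and put $z_j=x_0+j\epsilon v$ for $|j|\le N$. The $O$-terms below refer to $\epsilon\to0$ with $N$ fixed, while $C$ and $D$ do not depend on $N$ or $\epsilon$.

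For a measure on the line $x_0+\mathbb Rv\cong\mathbb R$, the norm $|\cdot|_k$ is the norm of its characteristic function in $L^2$ of the standard normal distribution. The generating function of the Hermite polynomials gives
$$e^{\mathrm ir\xi}-1=\sum_{n\ge0}\frac{\mathrm i^{n+1}\,\xi\,\mathrm{He}_n(\xi)}{n!}\int_0^rt^ne^{-t^2/2}\,dt .$$
Since $\|\xi\,\mathrm{He}_n\|^2=(2n+1)\,n!$, the $n$-th term has norm at most $r^{n+1}/\sqrt{n!}$. The terms with $n<N$ add up to $\sum_{l=1}^Nc_l(\mathrm i\xi)^l$ with real $c_l$. Let $\sigma_\epsilon$ be the signed measure on $\{x_1,z_0,\dots,z_N\}$ with characteristic function
$$e^{\mathrm ir\xi}-1-\sum_{l=1}^Nc_l\Big(\frac{e^{\mathrm i\epsilon\xi}-1}{\epsilon}\Big)^l .$$
It has mass zero, weight $1$ at $x_1$, and total variation $O(\epsilon^{-N})$. By dominated convergence,
$$\lim_{\epsilon\to0}|\sigma_\epsilon|_k\le Cr^N/\sqrt{N!}.\tag{11}$$

Choose $\tau>0$ such that the $\mu$-masses of distinct subsets of $S$ differ by more than $2N\tau$. With $t=\epsilon^{N+1/2}$, put
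$$\mu_\epsilon=\mu+\tau\sum_{|j|\le N}(\delta_{z_j}-\delta_{x_0}),\qquad\mu'_\epsilon=\mu_\epsilon+t\sigma_\epsilon .$$
For small $\epsilon$ these are probability measures on $S\cup\{z_j\}$ whose weights stay bounded away from zero. Let $T_\epsilon$ and $T'_\epsilon$ be transports for them.

Both transports tend to $T$ on $S$ and to $y_0$ at the points $z_j$. Indeed, a limit point of either family consists of a map $\bar T$ on $S$ and points $\zeta_j$ with
$$T_\#\mu=\bar T_\#\mu+\tau\sum_{j\ne0}\big(\delta_{\zeta_j}-\delta_{\bar T(x_0)}\big).$$
For each $y$, the masses of $T^{-1}(y)$ and $\bar T^{-1}(y)$ then differ by at most $2N\tau$. Hence $\bar T=T$, and this forces $\zeta_j=y_0$.

By the symmetry of the $z_j$ and by (11), both $\mu_\epsilon$ and $\mu'_\epsilon$ are within $O(\epsilon^2)$ of $\mu$ in $\gamma_k$. The nonnegative function $k(\cdot,0)\prod_{y\in T(S)}|\cdot-y|^2$ belongs to $H_k$ and has integral zero under $F(\mu)$. Its integrals under $F(\mu_\epsilon)$ and $F(\mu'_\epsilon)$ are therefore $O(\epsilon^2)$. It follows that
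$$T_\epsilon(z_j)=y_0+O(\epsilon),\qquad T'_\epsilon(z_j)=y_0+O(\epsilon).\tag{12}$$

Apply Lemma III.10 with $Y=T(S)$, $y_*=y_1$, $c=y_0$, $m=2|S|$, $n=N+1$, $W=T_\epsilon(S)\cup T'_\epsilon(S)$ and
$$P(y)=\langle y-y_0,y_1-y_0\rangle/r'^2 .$$
On $S$, both $g\circ T_\epsilon$ and $g\circ T'_\epsilon$ equal the indicator of $T^{-1}(y_1)$. At the points $z_j$ both are $O(\epsilon^{N+1})=o(t)$, by (12). Thus
$$t+o(t)=\int g\,d\big(F(\mu'_\epsilon)-F(\mu_\epsilon)\big)\le Lt\,\|g\|_k\,|\sigma_\epsilon|_k .$$
The basis (1), with first axis parallel to $y_1-y_0$, gives $\|g\|_k\le CN^Dr'^{-N}\sqrt{(N+1+D)!}$. Divide by $t$, let $\epsilon\to0$, and use (11). We obtain $1\le CN^{2D+1}(r/r')^N$ for all $N\ge2$, so $r'\le r$.

By Lemma III.6, every measure now has a $1$-Lipschitz transport $X\to X$.

**Step 2: an inequality of Bernstein–Walsh type.** Let $E\subset X^\circ$ be a finite union of nondegenerate compact intervals on a line, and let $x\in X^\circ\setminus E$ lie on the same line. For distinct nodes $z_1,\dots,z_N\in E$ with Lagrange basis polynomials $l_j$, consider $\sum_j|l_j(x)|$, and put
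$$\Gamma(E,x)=\liminf_{N\to\infty}\ \inf_{z_1,\dots,z_N}\Big(\sum_j|l_j(x)|\Big)^{1/N}.$$
This number is translation invariant, and equidistant nodes show that it is finite.

Let $\mu$ be generic, with a support $S$ that contains $x$ and is $\delta$-dense in $X$. Let $T:X\to X$ be a $1$-Lipschitz transport for $\mu$. Let $P$ be a polynomial of degree $\kappa\ge1$, and let $\theta$ be the maximum of $|P|$ on the closed $3\delta$-neighbourhood of $T(E)$. We claim that
$$|P(T(x))|\le\Gamma(E,x)^\kappa\,\theta.\tag{13}$$

We may assume $P(T(x))=1$. Fix $\Gamma'>\Gamma(E,x)$ and $\beta\in(0,1)$. For infinitely many $N$ there are nodes with $\sum_j|l_j(x)|\le\Gamma'^N$. The measure $\sigma=\delta_x-\sum_jl_j(x)\delta_{z_j}$ has mass zero. On the unit ball of $H_k$, all $N$-th derivatives in unit directions are bounded by $\sqrt{(2N-1)!!}\le2^{N/2}\sqrt{N!}$. So the remainder formula for Lagrange interpolation gives $|\sigma|_k\le C^N/\sqrt{N!}$.

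Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition, and put $\mu_t^\pm=(1-t\sigma^+(X))\mu+t\sigma^\pm$. Take $1$-Lipschitz transports $T_t^\pm:X\to X$ for these measures. As $t\to0$ they tend to $T$ on $S$, by Lemma III.6. For small $t$ they are therefore within $3\delta$ of $T$ on all of $X$.

Apply Lemma III.10 with $Y=T(S)$, $y_*=T(x)$, $c=0$, $m=2|S|$, $n=\lfloor\beta N/\kappa\rfloor$ and $W=T_t^+(S)\cup T_t^-(S)$. Then $g\circ T_t^+=g\circ T_t^-$ on $S$, and $g(T_t^+(x))=1$. The contributions of $\mu$ cancel, and we get
$$t\big(1-CN^D\Gamma'^N\theta^n\big)\le\int g\,d\big(F(\mu_t^+)-F(\mu_t^-)\big)\le Lt\,\|g\|_k|\sigma|_k .$$
By (1), $\|g\|_k\le C^N\sqrt{(\kappa n+D)!}$. Since $\kappa n\le\beta N$, the product $\|g\|_k|\sigma|_k$ tends to zero as $N\to\infty$. Hence $\Gamma'\theta^{\beta/\kappa}\ge1$. Letting $\beta\to1$ and $\Gamma'\to\Gamma(E,x)$ proves (13).

Now let $\mu\in\mathcal P(X)$ be arbitrary. Choose generic $\mu_i\to\mu$ whose supports $S_i$ are $\delta_i$-dense in $X$, with $\delta_i\to0$. Along a subsequence, their $1$-Lipschitz transports converge uniformly to a $1$-Lipschitz transport $T$ for $\mu$. Given $E$ and $x$, pick $x_i\in S_i$ with $x_i\to x$, and apply (13) to $x_i$ and $E+x_i-x$. In the limit,
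$$|P(T(x))|\le\Gamma(E,x)^{\deg P}\max_E|P\circ T|\tag{14}$$
for all $E$, $x$ and $P$ as above.

**Step 3: this $T$ is affine.** Fix a unit vector $v$ and a line meeting $X^\circ$. Identify the part of the line in $X^\circ$ isometrically with an interval, and let $\varphi=\langle v,T\rangle$ on this interval. It suffices to show that $\varphi$ is affine.

Suppose first that $\varphi(a)=\varphi(b)$ for some $a\ne b$, and let $x\notin\{a,b\}$. For small $r$ take $E=[a,a+r]\cup[b,b+r]$, with the $2n$ nodes $a+jr/n$ and $b+jr/n$, $0\le j<n$. At $x$, the Lagrange polynomial of a node with index $j$ is bounded by
$$\frac{C^n}{(r/n)^{n-1}\,j!\,(n-1-j)!}\le(C'/r)^n,$$
with $C,C'$ independent of $n$ and $r$. So $\Gamma(E,x)\le(C'/r)^{1/2}$. Applying (14) to $P(y)=\langle v,y\rangle-\varphi(a)$ gives $|\varphi(x)-\varphi(a)|\le(C'r)^{1/2}$. Letting $r\to0$ shows that $\varphi$ is constant.

Otherwise $\varphi$ is strictly monotone, say increasing. Let $a<b<x$ and $E=[a,b]$, and put
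$$\xi=1+2\,\frac{x-b}{b-a},\qquad\xi'=1+2\,\frac{\varphi(x)-\varphi(b)}{\varphi(b)-\varphi(a)} .$$
Let $\mathsf C_n$ be the Chebyshev polynomials. Take as nodes the $N$ extremal points of $\mathsf C_{N-1}$, transferred to $E$. The values $l_j(x)$ alternate in sign, so $\sum_j|l_j(x)|=\mathsf C_{N-1}(\xi)$. Therefore $\Gamma(E,x)\le\xi+\sqrt{\xi^2-1}$.

In (14) let $P(y)$ be the Chebyshev polynomial of degree $\kappa$ for the interval $[\varphi(a),\varphi(b)]$, evaluated at $\langle v,y\rangle$. This gives $\mathsf C_\kappa(\xi')\le(\xi+\sqrt{\xi^2-1})^\kappa$. Taking $\kappa$-th roots and letting $\kappa\to\infty$ yields $\xi'\le\xi$, that is,
$$\frac{\varphi(x)-\varphi(b)}{x-b}\le\frac{\varphi(b)-\varphi(a)}{b-a}.$$
The same argument with $E=[b,x]$ and the exterior point $a$ gives the reverse inequality. Hence $\varphi$ is affine. ∎

### E. Systems without equivariance

**Theorem III.11.** *Under Assumption III.3, let $k$ be Gaussian, or Matérn with $\nu>1$. Then every $L$-Lipschitz map $f:Z\to\mathcal P(X)$ is the MFL of a sequence $(f_M)$ that satisfies (2) with the same $L$.*

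**Remark III.12.** For these kernels, the limits in Theorem II.1 are therefore exactly the $L$-Lipschitz maps. They include constant maps, which can split atoms, so equivariance cannot be dropped from Theorem III.4. The proof places points along a curve, a device also used to construct designs [8].

*Proof.* It suffices to find $1$-Lipschitz maps $Q_M:\mathcal P(X)\to\{\hat\mu[\vec x]:\vec x\in X^M\}$ that tend uniformly to the identity. We then let $f_M(w)$ list the atoms of $Q_M(f([w]))$.

For the kernels considered, $\Phi$ is continuously differentiable, and its values at distinct points are linearly independent. Fix $\epsilon\in(0,1)$. Choose distinct $x_1,\dots,x_m\in X$ such that every $\Pi_k\mu$ is within $\epsilon$ of the convex hull of the $\Phi(x_i)$, and choose a $C^1$ curve $c:[0,1]\to X$ through these points. Take continuous, strictly positive probability densities $\omega_i$ on $[0,1]$, so concentrated that the vectors $v_i=\int_0^1\Phi(c(t))\omega_i(t)\,dt$ are linearly independent and within $\epsilon$ of $\Phi(x_i)$. Let $K$ be their convex hull.

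For $v=\sum_i\theta_iv_i\in K$, let $q_v$ be the quantile function of $\sum_i\theta_i\omega_i$. By the implicit function theorem, $q_v(t)$ and its derivative in $v$ are continuous on $K\times[0,1]$. The maps
$$R_M(v)=\frac1M\sum_{j=1}^M\Phi\big(c(q_v(j/M))\big)$$
are Riemann sums for $\int_0^1\Phi(c(q_v(t)))\,dt=v$, so they converge to the identity in $C^1(K)$. For large $M$, the map $R_M$ is thus $(1+\epsilon)$-Lipschitz and within $\epsilon$ of the identity. With $P_K$ the metric projection onto $K$, put
$$Q_M(\mu)=\Pi_k^{-1}R_M\big((1-\epsilon)P_K\Pi_k\mu+\epsilon v_1\big).$$
This map is $1$-Lipschitz and within $C\epsilon$ of the identity, where $C$ depends only on $k$. Let $\epsilon$ tend to zero slowly with $M$, and take $Q_M$ constant for the finitely many remaining $M$. ∎

## IV. Application to Discrete-Time Systems

### A. Mean field trajectories

Under Assumption III.3, consider equivariant systems $\vec x_+=f_M(\vec x,u)$ satisfying (2), with an MFL $f$. An initial distribution $\mu(0)$ and inputs $u(n)$ generate the trajectory $\mu(n+1)=f(\mu(n),u(n))$.

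**Corollary IV.1.** *For every $n$ there is a map $\Theta_n:X\to X$ with $\mu(n)=(\Theta_n)_\#\mu(0)$. It is $L^{n/\nu}$-Lipschitz for the Matérn kernel, and affine and $1$-Lipschitz for the Gaussian kernel. In particular, no input sequence can disconnect a connected support or increase its Hausdorff dimension. In the Matérn case,*
$$\operatorname{diam}\operatorname{supp}\mu(n)\le L^{n/\nu}\operatorname{diam}\operatorname{supp}\mu(0).$$

*Proof.* Compose the maps $\Psi(\cdot,\mu(i),u(i))$, $i<n$, from Theorem III.4. By continuity and compactness, $\operatorname{supp}\mu(n)=\Theta_n(\operatorname{supp}\mu(0))$. ∎

### B. Systems with a given interaction law

Many models have the form $f_M(\vec x,u)_i=G(x_i,\hat\mu[\vec x],u)$ with a continuous map $G:X\times\mathcal P(X)\times U\to X$.

**Corollary IV.2.** *Under Assumption III.3, every such system satisfies the conditions of Theorem III.1. It satisfies (2) only if $G(\cdot,\mu,u)\in\mathcal T$ for all $\mu$ and $u$.*

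*Proof.* The map $f(\mu,u)=G(\cdot,\mu,u)_\#\mu$ is continuous and $\hat f_M(w)=f([w])$, which gives the first claim. Assume (2). By Theorem III.4 and the uniqueness of generic transports, $G(\cdot,\mu,u)$ agrees on $\operatorname{supp}\mu$ with a member of $\mathcal T$ whenever $\mu$ is generic. Approximate an arbitrary $\mu$ by generic measures whose supports become dense in $X$, and use the compactness of $\mathcal T$ and the continuity of $G$. ∎

For example, consider the opinion dynamics
$$x_i^+=x_i+\frac1M\sum_{j=1}^Ma(|x_j-x_i|)\,(x_j-x_i)$$
with a continuous, nonconstant $a:[0,\operatorname{diam}X]\to[0,1]$. If $y$ is an endpoint of a diameter of $X$, then $G(\cdot,\delta_y)$ is not affine. So for the Gaussian kernel, (2) fails for every $L$ and Theorem II.1 does not apply, whereas Theorem III.1 does.

### C. Dependence on the distribution

The last result shows that $\Psi$ in Theorem III.4 cannot always be chosen continuous, and that the Wasserstein theory of [4] does not cover our setting.

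**Proposition IV.3.** *Let $X$ be the closed unit disc in $\mathbb R^2$ and $k$ the Gaussian kernel. There is a non-splitting, $\gamma_k$-Lipschitz map $F$ for which no representation $F(\mu)=\Psi(\cdot,\mu)_\#\mu$ is continuous on $\{(x,\mu):x\in\operatorname{supp}\mu\}$. This $F$ is not Lipschitz in any Wasserstein distance $W_p$, $1\le p<\infty$.*

*Proof.* Let $\mu_0$ be the uniform distribution, $r(\mu)=\gamma_k(\mu,\mu_0)\le2$, and $b(r)=\log(8/r)>1$. Let $O_\theta$ be the rotation by the angle $\theta$. Define $F(\mu_0)=\mu_0$ and, for $\mu\ne\mu_0$,
$$F(\mu)=(O_{\theta(\mu)})_\#\mu,\qquad\theta(\mu)=\log b(r(\mu)).$$

Rotations act unitarily on $H_k$. On the span of the functions (1) with $c=0$ and $|\alpha|=n$, the rotation by $\theta$ differs from the identity by at most $n|\theta|$ in norm. The component of $\Pi_k(\mu-\mu_0)$ in this span has norm at most $2/\sqrt{n!}$. Write $r=r(\mu)$ and split at degree $N=\lceil b(r)\rceil$. Since $\mu_0$ is rotation invariant,
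$$\gamma_k\big((O_\theta)_\#\mu,\mu\big)\le|\theta|\Big(Nr+2\sum_{n>N}\frac n{\sqrt{n!}}\Big)\le C|\theta|\,r\,b(r).$$
If $0<r\le r'=r(\mu')$, then $|\theta(\mu)-\theta(\mu')|\le(r'-r)/(r\,b(r))$, because $r\,b(r)$ is increasing. Hence $\gamma_k(F(\mu),F(\mu'))\le(C+1)\gamma_k(\mu,\mu')$. For $\mu=\mu_0$ this bound follows directly from rotation invariance.

Fix $x\in X^\circ\setminus\{0\}$. Generic measures with an atom at $x$ are dense, and for them any representation satisfies $\Psi(x,\mu)=O_{\theta(\mu)}x$. The function $r$ takes all small positive values. So for every angle $\theta$ there are such measures $\mu_n\to\mu_0$ with $\Psi(x,\mu_n)\to O_\theta x$. Thus $\Psi$ is discontinuous at $(x,\mu_0)$. The last claim now follows from [4, Theorem 1.4], as stated in Section I. ∎

## V. Conclusion

We replaced the hypotheses of the existence theorem of [3] by a necessary and sufficient condition. For equivariant systems on convex bodies, we also determined all limits that its Lipschitz condition allows for Matérn and Gaussian kernels. The choice of kernel is a modelling assumption: a Matérn kernel bounds the stretching per step by $L^{1/\nu}$, and the Gaussian kernel admits only laws that are affine in the state of the agent. Two questions remain open here. One is the form of the limits for other smooth kernels, such as inverse multiquadrics. The other is whether $\Psi$ can be chosen continuous in the Matérn case.

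## References

[1] F. Golse, "On the dynamics of large particle systems in the mean field limit," arXiv:1301.5494.

[2] R. Carmona and F. Delarue, *Probabilistic Theory of Mean Field Games with Applications I*. Springer, 2018.

[3] C. Fiedler, M. Herty, and S. Trimpe, "Mean field limits for discrete-time dynamical systems via kernel mean embeddings," *IEEE Control Systems Letters*, 2023, arXiv:2312.06422.

[4] H. Lavenant and G. Savaré, "Continuous transformations of probability measures and their transport representations," arXiv:2604.16653, 2026.

[5] T. Furuya, M. V. de Hoop, and M. Lassas, "Transformers through the lens of support-preserving maps between measures," arXiv:2509.25611, 2025.

[6] M. Ikeda, I. Ishikawa, and Y. Sawano, "Composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions," arXiv:1911.11992.

[7] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

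[8] D. M. Kane, "Small designs for path-connected spaces and path-connected homogeneous spaces," *Transactions of the American Mathematical Society*, vol. 367, 2015.
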